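# The Exact Price of Aggregation in Unbiased Multi-Label Learning from Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many annotators a multi-label loss needs. Xia et al. (2024) simplify crowdsourced multi-label learning by averaging the votes of each class and keeping one transition matrix per class, but they treat only losses that decompose over classes. We find the exact price of this averaging for every loss. If the loss has degree $d$ as a polynomial in the true labels, an **unbiased risk estimator** exists from the raw annotations if and only if there are at least $d$ annotators per instance. It exists from the averaged votes if and only if there are at least $3^{d-1}$. The optimal estimator is a product of majorities of debiased votes, of sizes $1,3,9,\dots$. We also find the sharp threshold when a vanishing bias is allowed. For example-F1 and subset accuracy with $K$ classes, it is $\log K/I$ annotators, for an explicit divergence $I$. Above it the averaged votes suffice. Below it no learner succeeds, even with unlimited raw annotations and full knowledge of the noise.

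## 1. Introduction

In Crowdsourced Multi-Label Learning (CMLL), each instance has $K$ binary labels and the learner sees only the reports of $M$ unreliable annotators. Xia et al. (2024) build their risk estimator for this problem by aggregation. They replace the $M\times K$ table of votes by its column averages $\boldsymbol s$, and the individual transition matrices by those of a randomly drawn annotator.

Their loss is a sum of $K$ binary losses. Ranking losses, subset accuracy and the example-F1 score on which they evaluate are not of this form. For such losses aggregation creates a difficulty. The errors of a random annotator are correlated across classes, since a careless annotator is careless on all of them. The per-class matrices do not describe this correlation, and $\boldsymbol s$ does not record which votes came from the same person. This raises the question: *which losses still have an unbiased risk estimator after aggregation, and with how many annotators?*

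We show that every loss has one, and we determine the least number of annotators exactly (Table 1). The number depends only on the degree of the loss, and not on the noise rates. We then relax unbiasedness to vanishing bias and obtain a sharp logarithmic threshold, which aggregation does not change.

*Table 1. Least $M$ for which an unbiased risk estimator exists.*

| Loss | Degree | Raw annotations | Aggregated label |
|---|---|---|---|
| Hamming, binary cross-entropy | 1 | 1 | 1 |
| Pairwise ranking (unnormalized) | 2 | 2 | 3 |
| General | $d$ | $d$ | $3^{d-1}$ |
| Subset 0/1, example-F1 | $K$ | $K$ | $3^{K-1}$ |

## 2. Related Work

### 2.1. Multi-Label Learning with Noisy Labels

Loss correction inverts a known noise process (Natarajan et al., 2013). Xie & Huang (2023) correct the ranking loss, and Schultheis & Babbar (2021) correct arbitrary multi-label losses under missing labels. Both multiply per-class corrections, which relies on errors being independent across classes. Our estimators allow any dependence.

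### 2.2. Crowdsourcing

Wei et al. (2023) and Cheng et al. (2022) compare separate labels with majority votes for a single label. Gao et al. (2016) identify the Chernoff information as the optimal exponent for inferring true labels. Three annotators identify a latent label when their confusion matrices have full rank (Allman et al., 2009; Liu et al., 2023). Without a rank condition, a general mixture with $2^K$ components needs $2^{K+1}-1$ repeated observations (Vandermeulen & Scott, 2019; Nguyen et al., 2023). We assume known per-class matrices and impose no rank condition on the joint noise. To our knowledge, Theorems 2 and 3 are new.

### 2.3. Unbiased Estimation

Halmos (1946) related the degree of a functional to the sample size needed to estimate it without bias. Theorem 1 adapts his argument and serves as our baseline. Plackett (1977) studied what the margins of a $2\times2$ table reveal about association, which is the nuisance that we must cancel. Our estimator combines U-statistics (Hoeffding, 1948) with the classical majority polynomial. The proof of Theorem 3 borrows interpolation at squares from Špalek (2008) and the truncated second-moment method from sparse detection. It also uses theorems of Haussler & Welzl (1987) and Bárány (1982).

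## 3. Problem Setting

### 3.1. Multi-Label Learning

A predictor $\boldsymbol f$ has risk $R(\boldsymbol f)=\mathbb E\,\mathcal L(\boldsymbol f(\boldsymbol x),\boldsymbol y)$, where $\boldsymbol y\in\{0,1\}^K$. We identify binary vectors with sets. For each prediction $\boldsymbol h$ the loss has a unique expansion

$$\mathcal L(\boldsymbol h,\boldsymbol y)=\sum_{S\subseteq[K]}\hat{\mathcal L}_S(\boldsymbol h)\prod_{k\in S}y_k. \tag{1}$$

The **degree** of $\mathcal L$ is the largest $|S|$ such that $\hat{\mathcal L}_S(\boldsymbol h)\ne0$ for some $\boldsymbol h$.

The subset loss $\mathbb 1[\boldsymbol h\neq\boldsymbol y]$ has degree $K$. So does the example-F1 loss $1-\mathrm{F1}$, where $\mathrm{F1}(\boldsymbol h,\boldsymbol y)=2|\boldsymbol h\cap\boldsymbol y|/(|\boldsymbol h|+|\boldsymbol y|)$ and $0/0=1$. Indeed, for $\boldsymbol h\ne\boldsymbol 0$ its top coefficient is $\pm2|\boldsymbol h|\int_0^1x^{|\boldsymbol h|}(1-x)^{K-1}dx\neq0$.

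### 3.2. Crowdsourced Multi-Label Learning

**Data Generation Process.** The learner knows one transition matrix $\bar{\boldsymbol T}^k$ per class. Write $p_k=\bar T^k_{01}$ and $q_k=\bar T^k_{11}$, with $0<p_k<q_k<1$. A **channel** assigns to each $\boldsymbol y$ a distribution $Q_{\boldsymbol y}$ on $\{0,1\}^K$ with mean $\boldsymbol\mu(\boldsymbol y)$, where

$$\mu_k(\boldsymbol y)=p_k+(q_k-p_k)y_k.$$

The channel is otherwise unknown and may vary with $\boldsymbol x$. Given $(\boldsymbol x,\boldsymbol y)$, the annotations $\tilde{\boldsymbol y}_1,\dots,\tilde{\boldsymbol y}_M$ are independent draws from $Q_{\boldsymbol y}$.

The main example is a **pool**, from which the annotators of each instance are drawn independently. Then $\bar{\boldsymbol T}^k$ is the weighted average of the members' matrices, as in Theorem 2 of Xia et al. (2024). We call a pool **simple** if each member has instance-independent transition matrices and errs independently across classes.

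The aggregated label and the debiased votes are

$$s_k=\frac1M\sum_{m=1}^M\tilde y_{mk},\qquad u_{mk}=\frac{\tilde y_{mk}-p_k}{q_k-p_k},$$

so that $\mathbb E[u_{mk}\mid\boldsymbol x,\boldsymbol y]=y_k$.

A corrected loss $\tilde{\mathcal L}$ is a function of $\boldsymbol h$ and the annotations of one instance. Its **bias** is the supremum of $|\mathbb E[\tilde{\mathcal L}\mid\boldsymbol y]-\mathcal L(\boldsymbol h,\boldsymbol y)|$ over $\boldsymbol h$, $\boldsymbol y$ and channels. It is an unbiased risk estimator if its bias is zero, or equivalently if its expectation is $R(\boldsymbol f)$ for every predictor, data distribution and channel.

## 4. The Proposed Method

### 4.1. Unbiased Risk Estimator

We begin with the raw annotations.

**Theorem 1.** *A loss of degree $d\ge1$ has an unbiased risk estimator $\tilde{\mathcal L}(\boldsymbol h,\tilde{\boldsymbol y}_1,\dots,\tilde{\boldsymbol y}_M)$ if and only if $M\ge d$.*

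The proof is in Appendix A. The estimator takes each factor of a monomial from a different annotator.

**Remark.** This is impossible after aggregation, because $\boldsymbol s$ does not say who voted for what. Instead, we estimate each factor in a way that stays unbiased after conditioning on all annotators used for the earlier factors.

For odd $D\le M$, let $\mathrm{Maj}_D$ be the multilinear polynomial that agrees with majority on $\{0,1\}^D$. Define

$$g_{D,k}=\binom MD^{-1}\sum_{A\subseteq[M],\,|A|=D}\mathrm{Maj}_D\big((u_{mk})_{m\in A}\big). \tag{2}$$

This is symmetric in the votes on class $k$, so it is a function of $s_k$ alone.

**Theorem 2.** *Let $\mathcal L$ have degree $d\geq1$.*

*(Existence) An unbiased risk estimator $\tilde{\mathcal L}(\boldsymbol h,\boldsymbol s)$ exists if and only if*

$$M\ge3^{d-1}.$$

*The condition remains necessary if unbiasedness is required only for simple pools whose members' matrices lie in an arbitrarily small neighborhood of the $\bar{\boldsymbol T}^k$.*

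*(Formulation) When $M\ge3^{d-1}$, one such estimator is*

$$\tilde{\mathcal L}(\boldsymbol h,\boldsymbol s)=\sum_{\substack{S=\{k_1<\dots<k_r\}\\ r\le d}}\hat{\mathcal L}_S(\boldsymbol h)\prod_{j=1}^{r}g_{3^{j-1},\,k_j}. \tag{3}$$

The proof is in Appendix B. The lower bound covers every real function of $\boldsymbol s$, with no assumption of product form or bound on the variance.

**Practical Implementation.** Each $g_{D,k}$ is a table of $M+1$ numbers that can be computed before training. For a pairwise loss, one replaces $y_j$ by $g_{1,j}$ and $y_jy_k$ by $g_{1,j}g_{3,k}$, so the corrected loss has as many terms as (1). The tables satisfy $|g_{D,k}|\le(2/(q_k-p_k))^D$. This bound grows quickly, so (3) is intended for small $d$.

### 4.2. Training with Vanishing Bias

For losses of degree $K$, exact unbiasedness is too expensive, so we allow a small bias. Assume $p_k=p$ and $q_k=q$ for all $k$. For a small constant $\theta>0$, flag class $k$ as clearly present or clearly absent by

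$$a_k=\mathbb 1[s_k\ge q-\theta],\qquad b_k=\mathbb 1[s_k\le p+\theta].$$

The corrected losses are

$$\tilde{\mathcal L}_{\rm F1}=1-\mathrm{F1}(\boldsymbol h,\boldsymbol a),\qquad \tilde{\mathcal L}_{\rm sub}=\mathbb 1[\boldsymbol a\not\subseteq\boldsymbol h\ \text{ or }\ \boldsymbol b\cap\boldsymbol h\ne\emptyset]. \tag{4}$$

Write $\mathrm{KL}$ for the divergence between Bernoulli distributions. Put $I=\mathrm{KL}(q\|p)$ for example-F1, and $I=\min\{\mathrm{KL}(q\|p),\mathrm{KL}(p\|q)\}$ for the subset loss.

**Theorem 3.** *Fix $p$, $q$ and $\varepsilon\in(0,1)$, and let $K\to\infty$.*

*(Sufficiency) If $M\ge(1+\varepsilon)\log K/I$, then (4) has bias at most $K^{-c}$, for suitable constants $\theta,c>0$.*

*(Necessity) If $M\le(1-\varepsilon)\log K/I$, there are a channel and two distributions of $\boldsymbol y$ that give exactly the same distribution of raw annotations. Every randomized prediction has excess risk at least $1/6-o(1)$ under one of them. For the subset loss the bound is $1/4-o(1)$.*

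The proof is in Appendix C. Below the threshold, neither more instances nor knowledge of the whole channel can help.

### 4.3. Generalization Error Bound

Suppose $\tilde{\mathcal L}$ has bias at most $\xi$ and takes values in an interval of length $\lambda$. Let $\hat{\boldsymbol f}$ minimize its average over $n$ independent instances within a class $\mathcal F$. With probability at least $1-\delta$,

$$R(\hat{\boldsymbol f})-\inf_{\boldsymbol f\in\mathcal F}R(\boldsymbol f)\le2\xi+4\mathfrak R_n(\tilde{\mathcal L}\circ\mathcal F)+2\lambda\sqrt{\frac{\log(2/\delta)}{2n}}.$$

This follows from the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3), applied in both directions, and from $|\mathbb E\tilde{\mathcal L}-R|\le\xi$. Estimator (3) has $\xi=0$. Above the threshold, estimator (4) has $\xi\le K^{-c}$ and $\lambda=1$.

## 5. Examples

The numbers below are calculated from the formulas, for the noise setting $p=0.2$, $q=0.8$ of Xia et al. (2024).

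**Pairwise Losses.** The plain product $g_{1,j}g_{1,k}$ estimates $y_jy_k$ with bias as large as $4/(9M)$. With $M=3$, the product $g_{1,j}g_{3,k}$ from the following table has none.

| Positive votes | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $g_1$ | $-1/3$ | $2/9$ | $7/9$ | $4/3$ |
| $g_3$ | $11/27$ | $-29/27$ | $56/27$ | $16/27$ |

**Effect of Annotator Number.** Five annotators support degree five before aggregation and degree two after it. With six classes, unbiased example-F1 needs 6 raw annotations or 243 aggregated ones. For large $K$, vanishing bias needs about $1.20\log K$ annotators. By comparison, majority voting needs about $4.48\log K$ to recover the whole label vector under independent errors.

## 6. Conclusion

Averaging the votes raises the number of annotators needed for unbiased learning from $d$ to exactly $3^{d-1}$. For example-F1 and subset accuracy, it leaves the threshold for vanishing bias unchanged to first order. Our results take the per-class matrices as known and the annotations of an instance as conditionally independent and identically distributed. They do not cover a fixed panel of unequal annotators, and Theorem 3 is asymptotic in $K$.

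## A. Proof of Theorem 1

Fix $\boldsymbol y$, and let $\kappa_S=\mathbb E\prod_{k\in S}(u_{1k}-y_k)$ be the centered moments of one annotation.

**Lemma 1.** *For any neighborhood of the matrices $\bar{\boldsymbol T}^k$, the vectors $(\kappa_S)_{|S|\ge2}$ produced by simple pools with members in that neighborhood include a neighborhood of $0$.*

*Proof.* Fix a small $\eta>0$. Give member $\sigma\in\{\pm1\}^K$ the rates $p_k+\eta\sigma_k(q_k-p_k)$ and $q_k+\eta\sigma_k(q_k-p_k)$, and the weight

$$2^{-K}\Big(1+\sum_{|S|\ge2}b_S\prod_{k\in S}\sigma_k\Big),\qquad \sum_S|b_S|<1.$$

The average matrices are $\bar{\boldsymbol T}^k$, and $\kappa_S=\eta^{|S|}b_S$. ∎

If $M\ge d$, replace each monomial $y_{k_1}\cdots y_{k_r}$ in (1) by $u_{1k_1}\cdots u_{rk_r}$. The factors are independent, so the result is unbiased.

Conversely, any estimator is a multilinear polynomial in the $u_{mk}$. Its expectation is therefore a fixed polynomial of degree at most $M$ in the moments $m_S=\mathbb E\prod_{k\in S}u_{1k}$, where $m_{\{k\}}=y_k$. For each $\boldsymbol y$, the moments with $|S|\ge2$ are an invertible affine image of the $\kappa_S$. By Lemma 1 they fill an open set, on which the polynomial equals $\mathcal L(\boldsymbol h,\boldsymbol y)$. It keeps this value when we set them to zero. Hence $\mathcal L(\boldsymbol h,\cdot)$ has degree at most $M$. ∎

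## B. Proof of Theorem 2

**Sufficiency.** Suppose more than half of the arguments of $\mathrm{Maj}_D$ equal the same bit $y$. Then its value is $y$ for all real values of the other arguments, since this holds on the cube and the polynomial is multilinear.

Fix sets $A_1,\dots,A_r\subseteq[M]$ with $|A_j|=3^{j-1}$, and put $X_j=\mathrm{Maj}((u_{mk_j})_{m\in A_j})$. Condition on all annotations indexed by $A_1\cup\dots\cup A_{r-1}$. This fixes $X_1,\dots,X_{r-1}$ and at most $(3^{r-1}-1)/2$ arguments of $X_r$. The other arguments form a strict majority and are independent with mean $y_{k_r}$. By multilinearity, $X_r$ has conditional mean $y_{k_r}$. Induction gives $\mathbb E\prod_jX_j=\prod_jy_{k_j}$. Averaging over the sets shows that (3) is unbiased.

**Necessity.** Call a multi-index $\alpha$ **balanced** if $\alpha\ne0$ and its largest entry is at most the sum of the others. The proof consists of two lemmas.

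**Lemma 2.** *Suppose $g(\boldsymbol s)$ has mean $L(\boldsymbol y)$ for every $\boldsymbol y$ and all pools in Lemma 1. Then there is a polynomial $F$, of degree at most $M$ in each variable, such that $F(\boldsymbol y)=L(\boldsymbol y)$ and $\partial^\alpha F(\boldsymbol y)=0$ for all $\boldsymbol y\in\{0,1\}^K$ and all balanced $\alpha$.*

*Proof.* Write $g$ as a multilinear polynomial in the $u_{mk}$. For each $k$ it is symmetric in $u_{1k},\dots,u_{Mk}$. Obtain $F(x_1,\dots,x_K)$ by substituting $u_{mk}=x_k$. For fixed $\boldsymbol y$, expand in elementary symmetric polynomials $E_j$:

$$g=\sum_{\alpha\in\{0,\dots,M\}^K}c_\alpha\prod_kE_{\alpha_k}(u_{1k}-y_k,\dots,u_{Mk}-y_k).$$

Then $c_0=F(\boldsymbol y)$, and $c_\alpha$ is a positive multiple of $\partial^\alpha F(\boldsymbol y)$. Taking expectations gives $\sum_\alpha c_\alpha\Phi_\alpha(\kappa)=L(\boldsymbol y)$, where $\Phi_\alpha$ is the coefficient of $t^\alpha$ in

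$$\Big(1+\sum_{|S|\ge2}\kappa_S\prod_{k\in S}t_k\Big)^M.$$

By Lemma 1 this is an identity of polynomials in $\kappa$. A monomial in $\kappa$ determines $\alpha$, so different $\Phi_\alpha$ share no monomial. Thus $c_0=L(\boldsymbol y)$, and $c_\alpha=0$ whenever $\alpha\ne0$ and $\Phi_\alpha\ne0$.

Let $\alpha$ be balanced with largest entry $a$. If $a>M$, then $\partial^\alpha F=0$. Otherwise, list each class $k$ consecutively $\alpha_k$ times and deal the list cyclically into $a$ piles. No pile repeats a class, and each pile has at least two entries because $|\alpha|\ge2a$. These piles give a monomial of $\Phi_\alpha$, so $\Phi_\alpha\ne0$. ∎

**Lemma 3.** *Let $F(x_1,\dots,x_d)$ have degree at most $M$ in each variable. Suppose its balanced derivatives vanish on $\{0,1\}^d$ and $\sum_{\boldsymbol y}(-1)^{|\boldsymbol y|}F(\boldsymbol y)\ne0$. Then $M\ge3^{d-1}$.*

*Proof.* We eliminate one variable at a time. Each elimination triples the degree that the remaining variables are known to need.

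*Notation.* A *functional* is a finite linear combination of the maps $f\mapsto f^{(c)}(0)$ and $f\mapsto f^{(c)}(1)$ on $\mathbb R[x]$. Its *orders* are the values of $c$ that occur. Write $e_v(f)=f^{(v)}(0)$.

Let $\Lambda_v$ be the space of functionals that have all orders below $v$ and vanish on polynomials of degree below $v$. It has dimension $2v-v=v$. Write $G[\lambda_1,\lambda_2,\dots]$ for the result of applying $\lambda_k$ to the $k$-th variable of $G$. Say that $\Lambda_v$ *detects* $G$ if this is nonzero for some choice with all $\lambda_k\in\Lambda_v$.

For $0\le n<v$, define

$$\psi_{v,n}(f)=\int_0^1x^{\lceil n/2\rceil}(1-x)^{\lfloor n/2\rfloor}f^{(v)}(x)\,dx.$$

We use two facts.

- **(F1)** By integration by parts, the orders of $\psi_{v,n}$ lie in $[v-1-n,\ v-1-\lfloor n/2\rfloor]$, and the order $v-1-n$ occurs. So the $\psi_{v,n}$ form a basis of $\Lambda_v$. An element whose orders are all at least $v-1-n$ lies in the span of $\psi_{v,0},\dots,\psi_{v,n}$.
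- **(F2)** If $\lambda\in\Lambda_v$, then $\lambda-\frac{\lambda(x^v)}{v!}e_v\in\Lambda_{v+1}$. Also $\psi_{v,n}(x^v)>0$.

*Induction hypothesis.* Let $0\le j\le d-1$ and $i=(3^j-1)/2$. We claim that, after reordering the variables, there are $\beta\in\mathbb N^j$ and an integer $\ell\ge1$ with the following properties. Let $G$ be $\partial^\beta F$ with the first $j$ variables set to zero, and let $a=\max\beta$, with $a=0$ if $j=0$. Then:

- **(a)** $|\beta|\ge i$ and $\ell+2i>a$.
- **(b)** $\Lambda_{\ell+2i}$ detects $G$.
- **(c)** $G[\lambda_1,\lambda_2,\dots]=0$ whenever all $\lambda_k\in\Lambda_{a+1}$ and one of them has all its orders at least $\ell$.

Since $\Lambda_v$ cannot detect $G$ when $v>M$, property (b) at $j=d-1$ gives $M\ge2i+1=3^{d-1}$, as required.

For $j=0$, take $\ell=1$. The space $\Lambda_1$ is spanned by $f\mapsto f(1)-f(0)$. So (b) is the hypothesis on $F$, and (c) concerns only the zero functional.

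Now assume the claim for some $j\le d-2$. We first prove a vanishing rule.

> **(∗)** Let $c\ge\ell$. Suppose every $\lambda_k$ vanishes on polynomials of degree at most $a$ and has all orders at most $c+i$. If two of them have all orders at least $c$, then $G[\lambda_1,\lambda_2,\dots]=0$.

Split each $\lambda_k$ into a low part, with orders at most $a$, and a high part. The high part vanishes on polynomials of degree at most $a$, so the low part lies in $\Lambda_{a+1}$. The term made only of low parts is zero by (c).

Every other term is a combination of derivatives $\partial^{(\beta,\alpha)}F$ at vertices, with $a<\max\alpha\le c+i$. Two entries of $\alpha$ are at least $c$. After removing a largest entry of $(\beta,\alpha)$, the rest therefore sum to at least $c+|\beta|\ge c+i$. So $(\beta,\alpha)$ is balanced, which proves (∗).

*Step 1: eliminating a variable.* Let $w$ be the largest integer such that $\Lambda_w$ detects $G$. Then $w\ge\ell+2i>a$. Take a nonzero value $G[\lambda_1,\lambda_2,\dots]$ with all $\lambda_k\in\Lambda_w$. By (F2), expand each argument into a multiple of $e_w$ and an element of $\Lambda_{w+1}$.

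The term without $e_w$ vanishes by maximality of $w$. Terms with two or more copies of $e_w$ vanish by (∗) with $c=w$. So a term with exactly one copy is nonzero, say with $e_w$ in the first variable. Let $G'$ be the result of applying $e_w$ to that variable. Then $\Lambda_{w+1}$ detects $G'$. Put

$$\beta'=(\beta,w),\qquad a'=w,\qquad i'=3i+1,\qquad \ell'=w-2i\ge1.$$

We have $|\beta'|\ge i+(2i+1)=i'$ and $\ell'+2i'=w+4i+2>a'$. Thus (a) holds for $G'$.

*Step 2: property (c) for $G'$.* By (F1), it suffices to show that

$$G[e_w,\psi_{w+1,n_2},\psi_{w+1,n_3},\dots]=0\quad\text{whenever } n:=\min_kn_k\le2i.$$

If $n=0$, let $\varphi=e_w$. Otherwise, let $\varphi$ be the multiple of $\psi_{w,n-1}$ with $\varphi-e_w\in\Lambda_{w+1}$, which exists by (F2). By maximality of $w$, replacing $e_w$ with $\varphi$ does not change the value.

Put $c=w-n\ge\ell$. Both $\varphi$ and $\psi_{w+1,n}$ have all orders at least $c$. Every argument has all orders at most

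$$w-\lfloor n/2\rfloor=c+\lceil n/2\rceil\le c+i,$$

and vanishes on polynomials of degree below $w$. Since $w>a$, the value is zero by (∗).

*Step 3: property (b) for $G'$.* Let $\Gamma$ be the space of functionals with orders in $\{w+1,\dots,w+i\}$, and put

$$V=\Gamma+\operatorname{span}(\psi_{w+1,0},\dots,\psi_{w+1,2i}).$$

Consider $G'$ on arguments from $\Lambda_{w+1}+\Gamma$. It vanishes when one argument lies in $\Gamma$, by (∗) applied to $G[e_w,\dots]$ with $c=w$. Together with Step 2, this shows that it vanishes when one argument lies in $V$.

Suppose $f$ has degree at most $w+4i+1$ and is annihilated by $V$. The conditions from $\Gamma$ give $f^{(w+1)}=x^i(1-x)^iP$ with $\deg P\le2i$. The remaining conditions make this polynomial orthogonal on $[0,1]$ to all polynomials of degree at most $2i$. Hence $\int_0^1x^i(1-x)^iP^2\,dx=0$, so $P=0$ and $\deg f\le w$.

By linear duality, every $\lambda\in\Lambda_{w+1}$ therefore agrees with some element of $V$ on polynomials of degree at most $w+4i+1$. Their difference has orders at most $w+i$, so it lies in $\Lambda_{w+4i+2}$. Make this replacement in every argument of a nonzero value of $G'$ on $\Lambda_{w+1}$. The value does not change, so $\Lambda_{\ell'+2i'}$ detects $G'$. This completes the induction. ∎

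To finish Theorem 2, choose $\boldsymbol h$ and $S$ with $|S|=d$ and $\hat{\mathcal L}_S(\boldsymbol h)\ne0$. Apply Lemma 2 to $\tilde{\mathcal L}(\boldsymbol h,\cdot)$ and set the variables outside $S$ to zero. The alternating sum of the resulting polynomial is $\pm\hat{\mathcal L}_S(\boldsymbol h)$, so Lemma 3 gives $M\ge3^{d-1}$. ∎

## C. Proof of Theorem 3

Constants depend only on $p,q,\varepsilon$, and $c>0$ may change from line to line. All norms are $\ell_1$ norms unless marked otherwise.

**Sufficiency.** Take $\theta$ small enough. By the Chernoff bound and continuity of $\mathrm{KL}$, each flag used by the loss in question is raised wrongly with probability at most $K^{-1-\varepsilon/2}$. A correct flag is missed with probability at most $\zeta=e^{-2\theta^2M}\le K^{-c}$.

The loss $\tilde{\mathcal L}_{\rm sub}$ is therefore wrong with probability at most $K^{-\varepsilon/2}$ if $\boldsymbol h=\boldsymbol y$, and at most $\zeta$ otherwise.

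For F1, recall that $\mathrm{F1}=2J/(1+J)$, where $J$ is the Jaccard index and $1-J$ is a metric. When $\boldsymbol a\subseteq\boldsymbol y$, this gives

$$|\mathrm{F1}(\boldsymbol h,\boldsymbol a)-\mathrm{F1}(\boldsymbol h,\boldsymbol y)|\le\frac{2|\boldsymbol y\setminus\boldsymbol a|}{\max(|\boldsymbol y|,1)}.$$

So the bias is at most $K^{-\varepsilon/2}+2\zeta$.

**Necessity.** Complementing all labels and annotations exchanges the two divergences and preserves the subset loss. We may therefore assume $I=\mathrm{KL}(q\|p)$. Put

$$N=\lceil\log K\rceil,\qquad r=N^2,\qquad t=N^6,\qquad \sigma=N^8,$$

and note that $M=O(N)$. Partition the classes into $t$ nearly equal blocks. Let $U_j$ be the distribution of the label vector obtained by choosing $j$ blocks uniformly and one class uniformly in each.

**Lemma 4.** *If $MI\le(1-\varepsilon)\log K$, there are a channel and distributions $\pi,\pi'$ with $\|\pi-\delta_{\boldsymbol0}\|=o(1)$, $\|\pi'-U_N\|=o(1)$ and*

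$$\sum_{\boldsymbol y}\pi(\boldsymbol y)Q_{\boldsymbol y}^{\otimes M}=\sum_{\boldsymbol y}\pi'(\boldsymbol y)Q_{\boldsymbol y}^{\otimes M}.$$

*Proof.* We first match the two sides up to a tiny residual. We then cancel the residual exactly, using rare label vectors of weight about $\sigma$.

*Step 1: approximate matching.* Evaluate a polynomial of degree at most $r$ at $0$ by Lagrange interpolation from the nodes $1,N\cdot1^2,\dots,N\cdot r^2$. The weights sum to one, and the weight of $Nj^2$ has absolute value

$$\frac{1}{Nj^2-1}\cdot\frac{2(r!)^2}{(r-j)!(r+j)!}\le\frac{2}{Nj^2-1}.$$

Multiplying the nodes by $N$ gives a signed measure $\omega$ on $\{0,\dots,t\}$ that annihilates polynomials of degree at most $r$ and satisfies $\|\omega-(\delta_0-\delta_N)\|=O(1/N)$. Let $\chi=\sum_j\omega(j)U_j$.

By Carathéodory's theorem, each block $b$ carries a pairwise independent distribution $\nu_b$ with marginals $p$ and at most $K^2$ support points. Let $\nu=\bigotimes_b\nu_b$, $L(1)=q/p$ and $L(0)=(1-q)/(1-p)$. For $\boldsymbol y$ with at most one positive class per block, define

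$$Q_{\boldsymbol y}(z)=\nu(z)\prod_{k\in\boldsymbol y}L(z_k).$$

By pairwise independence, this is a distribution with mean $\boldsymbol\mu(\boldsymbol y)$. Put $\rho=\sum_{\boldsymbol y}\chi(\boldsymbol y)Q_{\boldsymbol y}^{\otimes M}$.

Placing a uniformly random positive class in block $b$ changes the law of that block's annotations from $\nu_b^{\otimes M}$ to $\nu_b^{\otimes M}+\Delta_b$. The density of the new law is the average over $k\in b$ of $W_k=\prod_mL(z_{mk})$. Under $\nu_b^{\otimes M}$, these variables are pairwise independent with mean one. Truncating them at $H=K^{1-\varepsilon/2}$ gives

$$\|\Delta_b\|\le\sqrt{H/|b|}+2\,\mathbb E\big[W_k\mathbb 1[W_k>H]\big]\le K^{-c}.$$

Here the expectation is the probability that $\log W_k>\log H$ when the votes are Bernoulli$(q)$. Hoeffding's inequality bounds it, since $\log W_k$ is then a sum of $O(\log K)$ bounded independent terms with total mean $MI$.

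Expand $\rho$ over the set $T$ of blocks that contribute a factor $\Delta_b$. Under $U_j$, the coefficient of this term is $\binom j{|T|}/\binom t{|T|}$. It lies in $[0,1]$ and is a polynomial of degree $|T|$ in $j$. So $\omega$ removes all terms with $|T|\le r$, and

$$\|\rho\|\le\|\omega\|\sum_{j>r}\big(t\max_b\|\Delta_b\|\big)^j\le K^{-cr}. \tag{5}$$

*Step 2: a short list of possible annotations.* Let $\eta=\min(p,1-q)/(2K)$. We construct $\Omega\subseteq\{0,1\}^K$ with $|\Omega|\le e^{(1+o(1))\sigma I}$ such that

$$\boldsymbol\mu'\in\operatorname{conv}\Omega\quad\text{whenever }|\boldsymbol y|\le\sigma+M\text{ and }\|\boldsymbol\mu'-\boldsymbol\mu(\boldsymbol y)\|_\infty\le\eta. \tag{6}$$

Consider a halfspace $\{X\ge0\}$, where $X=v\cdot(z-\boldsymbol\mu')$ and $v\neq0$. Under the product distribution with mean $\boldsymbol\mu'$, we have $\mathbb EX=0$ and $\mathbb EX^4=O((\mathbb EX^2)^2)$. Hölder's inequality gives

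$$P(X\ge0)\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge c_0$$

for a constant $c_0>0$. Under the product distribution with mean $\boldsymbol\mu(\boldsymbol y)$ the probability is at least $c_0/2$, because the density ratio is at most $(1+1/(2K))^K<2$.

The log-likelihood ratio of the latter distribution against Bernoulli$(p)^{\otimes K}$ has mean $|\boldsymbol y|I$ and variance $O(\sigma)$. By Chebyshev's inequality, the halfspace has Bernoulli$(p)^{\otimes K}$-probability at least

$$\tau=(c_0/4)\,e^{-(\sigma+M)I-O(\sqrt\sigma)}.$$

The ε-net theorem (Haussler & Welzl, 1987) gives $O((K/\tau)\log(K/\tau))$ points of the cube that meet every halfspace of probability at least $\tau$. By the separation theorem, they satisfy (6). To form $\Omega$, add the support of $\nu$, the zero vector and the unit vectors. These are at most $K^{2t}+K+1=e^{o(\sigma)}$ further points.

*Step 3: representing the residual near any center.* Fix $\boldsymbol y^*$ of weight $\sigma$. Let $\mathcal C(\boldsymbol y^*)$ consist of all $\pm Q^{\otimes M}$, where $Q$ is a distribution on $\Omega$ with mean $\boldsymbol\mu(\boldsymbol w)$ for some $\boldsymbol w$ within Hamming distance $M$ of $\boldsymbol y^*$. We claim that, for a constant $C$,

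$$\rho\in K^{CM}\|\rho\|\cdot\operatorname{conv}\mathcal C(\boldsymbol y^*). \tag{7}$$

Call the sum of the absolute coefficients of a linear combination its *cost*. Write $\bar{\boldsymbol y}=(1,\boldsymbol y)$, and define $A:\mathbb R^\Omega\to\mathbb R^{K+1}$ by

$$A\delta_z=\Big(1,\frac{z-p\boldsymbol 1}{q-p}\Big).$$

A distribution $Q$ has mean $\boldsymbol\mu(\boldsymbol y)$ exactly when $AQ=\bar{\boldsymbol y}$. Let $B$ be the right inverse of $A$ supported on the zero and unit vectors. Let $\Pi=\mathrm{Id}-BA$, a projection onto $\ker A$. All three maps have norm $K^{O(1)}$.

Möbius inversion in the variables $\boldsymbol y\oplus\boldsymbol y^*$ shows that every polynomial $f$ of degree at most $j\le M$ satisfies

$$f(\boldsymbol y)=\sum_{\boldsymbol w}\phi_{j,\boldsymbol w}(\boldsymbol y)f(\boldsymbol w)$$

on the cube, where $\boldsymbol w$ ranges over the ball of radius $j$ around $\boldsymbol y^*$. The $\phi_{j,\boldsymbol w}$ have degree at most $j$, and their expansions in monomials have total cost at most $(4(K+1))^M$.

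Substitute $Q_{\boldsymbol y}=B\bar{\boldsymbol y}+\Pi Q_{\boldsymbol y}$ in $\rho$, and apply this formula to the entries of $(B\bar{\boldsymbol y})^{\otimes J}$ for each $J\subseteq[M]$. This gives

$$\rho=\sum_{J,\boldsymbol w}(B\bar{\boldsymbol w})^{\otimes J}\otimes Z_{J,\boldsymbol w},\qquad Z_{J,\boldsymbol w}=\sum_{\boldsymbol y}\chi(\boldsymbol y)\,\phi_{|J|,\boldsymbol w}(\boldsymbol y)\,(\Pi Q_{\boldsymbol y})^{\otimes J^c}.$$

Every monomial of degree at most $|J|$ is an entry of $\bar{\boldsymbol y}^{\otimes J}$. So $Z_{J,\boldsymbol w}$ is a combination of slices of $(A^{\otimes J}\otimes\Pi^{\otimes J^c})\rho$, with the coefficients of $\phi_{|J|,\boldsymbol w}$. Hence $\sum_{J,\boldsymbol w}\|Z_{J,\boldsymbol w}\|\le K^{O(M)}\|\rho\|$. Since $\Pi^2=\Pi$, we also have

$$Z_{J,\boldsymbol w}=\sum_{z\in\Omega^{J^c}}Z_{J,\boldsymbol w}(z)\bigotimes_{m\notin J}\Pi\delta_{z_m}.$$

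Thus $\rho$ is a combination, of cost $K^{O(M)}\|\rho\|$, of products $\xi_1\otimes\dots\otimes\xi_M$. In each product, $\|\xi_m\|\le1$ and $A\xi_m\in\mathbb R\bar{\boldsymbol w}$ for a common $\boldsymbol w$.

For such a factor $\xi$, choose a distribution $P_0\ge|\xi|$ on $\Omega$. By (6), there is a distribution $P_1$ on $\Omega$ such that $Q=\frac\eta2P_0+(1-\frac\eta2)P_1$ has mean $\boldsymbol\mu(\boldsymbol w)$. Then $Q+\frac\eta2\xi$ is a positive multiple of another distribution with this mean. So $\xi$ is a combination of two such distributions, at cost $O(K)$.

Finally, $\rho$ is symmetric in the annotators, so we may symmetrize each product $Q_1\otimes\dots\otimes Q_M$. By polarization, the symmetrization equals

$$\frac1{M!}\sum_{\emptyset\ne S\subseteq[M]}(-1)^{M-|S|}|S|^M\Big(\frac1{|S|}\sum_{m\in S}Q_m\Big)^{\otimes M},$$

which has cost at most $(2e)^M$. This proves (7).

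*Step 4: exact matching.* A channel allows only one distribution per label vector, whereas (7) may use many. We use the colorful Carathéodory theorem (Bárány, 1982): a point of $\mathbb R^D$ that lies in the convex hull of each of $D+1$ sets is a convex combination of one point from each set.

Here $D=|\Omega|^M\le K^{(1-\varepsilon+o(1))\sigma}$. A greedy choice gives at least

$$\binom K\sigma\Big/(K+1)^{2M}=K^{(1-o(1))\sigma}>D$$

centers of weight $\sigma$ at pairwise distance greater than $2M$. Applying the theorem to (7) at $D+1$ of them yields

$$\rho=\sum_{\boldsymbol w}\chi'(\boldsymbol w)Q_{\boldsymbol w}^{\otimes M},\qquad\|\chi'\|\le K^{CM-cr}=o(1),$$

where we used (5). The vectors $\boldsymbol w$ are distinct and have weight at least $\sigma-M>t$. So these $Q_{\boldsymbol w}$ and the distributions of Step 1 extend to a single channel.

For this channel, $\sum_{\boldsymbol y}(\chi-\chi')(\boldsymbol y)Q_{\boldsymbol y}^{\otimes M}=0$. In particular, $\chi-\chi'$ has total mass zero. It is within $o(1)$ of $\delta_{\boldsymbol0}-U_N$, so its normalized positive and negative parts are the required $\pi$ and $\pi'$. ∎

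To finish Theorem 3, apply Lemma 4 to classes $3,\dots,K$, with $\varepsilon/2$ in place of $\varepsilon$. Give classes 1 and 2 independent noise. Draw $S\sim\pi$ and $S'\sim\pi'$. In the first label distribution, $\boldsymbol y$ is $\{1\}\cup S$ or $\{2\}\cup S'$ with equal probability. In the second, exchange classes 1 and 2. By Lemma 4, the annotations have the same law in both cases.

Under $U_N$, each class is positive with probability $O(N/K)$. Hence every prediction has expected F1 score at most $2/N+O(N/K)+o(1)=o(1)$ on the component containing $S'$. The same holds for subset accuracy, which is at most the F1 score.

The two expected scores of any $\boldsymbol h$ therefore sum to at most

$$\tfrac12\big(\mathrm{score}(\boldsymbol h,\{1\})+\mathrm{score}(\boldsymbol h,\{2\})\big)+o(1).$$

This is at most $2/3+o(1)$ for F1 and $1/2+o(1)$ for subset accuracy, and these bounds pass to randomized predictions. Each distribution admits a score of $1/2-o(1)$. So one of the two excess risks is at least $1/6-o(1)$ for F1, and at least $1/4-o(1)$ for the subset loss. ∎
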